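# A Lower Bound for Conjugate Gradient Algorithms with Nonnegative Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms whose step is a combination, with nonnegative coefficients, of the negative gradient and the previous step. For each large $\kappa$ we construct one strongly convex function with Lipschitz gradient, condition number at most $\kappa$ and $O(\kappa)$ variables. On this function every such algorithm that starts along the negative gradient, and uses exact line searches or steps satisfying a fixed Armijo condition, needs $\Omega(\kappa^{2/3}/\log^2\kappa)$ iterations to reduce the error by a fixed factor. The coefficients may be chosen with complete knowledge of the function. If the algorithm is restarted every $m$ iterations, it also needs $\Omega(\kappa^{3/4}m^{-1/4}/\log^{3/2}\kappa)$ iterations. Thus the optimal complexity $O(\sqrt\kappa)$ cannot be attained in this class. Negative coefficients are not covered.

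**Key words:** unconstrained optimization, conjugate gradient, subspace, line search, lower bound.

## 1. Introduction

We consider the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

where $f$ is $\mu$-strongly convex and $\nabla f$ has Lipschitz constant $L$. We write $\kappa=L/\mu$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. The solution is $x^*$, the least value is $f^*$, and all norms are Euclidean. A conjugate gradient algorithm sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.2}$$

The step-length $\alpha_k\ge0$ is either exact or is required to satisfy, possibly among other conditions, the Armijo inequality

$$f(x_{k+1})\le f(x_k)+b_1g_k^Ts_k,\qquad 0<b_1<1. \tag{1.3}$$

For a quadratic function and exact line searches, the classical choices of $\beta_k$ reduce the error by a fixed factor in $O(\sqrt\kappa)$ iterations, against $O(\kappa)$ for steepest descent. For general $f$, the order $\sqrt\kappa$ is optimal among first order methods in large dimension, and Nesterov's method attains it [12, 13].

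Yuan and Stoer [14] pointed out that conjugacy loses its justification when line searches are inexact. They treated both coefficients of the direction in $Span(g_{k+1},s_k)$ as unknowns, and determined them from a quadratic model with one free curvature parameter. They also experimented with $Span(g_{k+1},s_k,s_{k-1})$. This suggests a question about the subspace itself. If the two coefficients were chosen in the best possible way, would the plane be large enough to retain the order $\sqrt\kappa$ beyond quadratics?

The closest earlier lower bounds concern particular rules or predetermined coefficients. Nemirovski and Yudin [12] and Das Gupta, Freund, Sun and Taylor [1] give unfavourable examples for classical formulae with exact line searches. Kuruzov, Dorofeev and Gasnikov [7] show that exact minimization over the plane can be as slow as steepest descent. The heavy-ball method with constant coefficients can cycle [8], and no constant coefficients give acceleration [4]. For time-varying coefficients fixed in advance, Ma and Chen [9] treat gradient descent. Ma and Zhang [10] allow momenta in $[0,1)$, and obtain an error $\Omega(N^{-(1+\sqrt5)/2}/\log N)$ after $N$ steps on smooth convex functions. Randomized schedules are studied in [5]. In these lower bounds the function is built for a given rule or schedule, so they do not exclude a better adaptive choice.

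In this paper we consider all sequences of the form

$$s_k=-h_kg_k+\nu_ks_{k-1},\qquad h_k\ge0,\quad \nu_k\ge0,\qquad s_0=0. \tag{1.4}$$

This includes (1.2) whenever $\beta_k\ge0$, for example the Fletcher-Reeves method and the truncated Polak-Ribière-Polyak method of [3]. It includes the algorithm of [14], started along $-g_1$, whenever its coefficients have these signs. The coefficients need not be bounded, and no rule for computing them is assumed. We show that, on a single function, every such sequence with exact or Armijo steps needs $\Omega(\kappa^{2/3}/\log^2\kappa)$ iterations to reduce the error by a fixed factor.

The proof is a dichotomy. If the algorithm discards its momentum frequently, it is slow on a quadratic part of the function. If it keeps its momentum for a long time, a nonquadratic part converts forward motion into rotation in strongly curved directions. Conservation of angular momentum makes this rotation persist, and the gradient then varies more than the line search permits.

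One-sided quadratic and Huber terms are used for lower bounds in [6, 10], and the runs of Section 3 resemble the blocks of retained momentum in [10]. The conservation law reflects the known conformally symplectic structure of momentum methods [2]. The inequality $\sum_k-g_k^Ts_k\le(f(x_1)-f^*)/b_1$, which underlies condition (3.2) below, is also the starting point of the convergence proof in [14].

## 2. The Test Function

Let $K$ be a large power of two, and put $\mu=1/K$ and $\Lambda=\log_2K$. The letter $C$ denotes positive absolute constants, not always the same.

Given functions $\varphi_i$ of separate groups of variables and weights $\omega_i>0$, we form

$$f(x)=\sum_i\omega_i\,\varphi_i\big(x^{(i)}/\sqrt{\omega_i}\big). \tag{2.1}$$

If every $\varphi_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, then so is $f$. If $\{x_k\}$ satisfies (1.4) for $f$, then each sequence $\{x_k^{(i)}/\sqrt{\omega_i}\}$ satisfies (1.4) for $\varphi_i$, with the same $h_k$ and $\nu_k$. We always describe a component in these rescaled variables.

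Put $q(\xi)=(\xi-K)^2/(2K)$. We use four kinds of components.

**(a) The clock** is $q(\xi)$, with starting point $0$ and weight $1$.

**(b) The quadratics** are $\lambda_ix^2/2$ for $i=1,\dots,K$, with starting point $1$ and weight $1$, where

$$\lambda_i=\frac{1+\mu}{2}+\frac{1-\mu}{2}\cos\frac{(2i-1)\pi}{2K}.$$

**(c) The walls** are $q(x)+\frac12(x-a)_+^2$ for $a=0,1,\dots,K-1$, with starting point $0$ and weight $1/K$.

**(d) The traps** are functions of $x=(w,\tau,u)\in\Re\times\Re\times\Re^2$, where $u=(u^{(1)},u^{(2)})$. Fix $\eta=2^{-23}$. Let $(d,F)$ range over the pairs of integer powers of two with

$$\eta\le d\le K,\qquad \eta^2/8\le F\le d/8,$$

and let $R\le C\Lambda^2$ be the number of pairs. For each pair and each $a\in\{0,d,2d,\dots,K-d\}$, put $\rho=200\eta^2d$ and

$$A_1(x)=2(w-a)-(\tau-a)-u^{(2)},\qquad A_2(x)=2(w-a)-3d+\|u\|,$$

$$\Phi(x)=F\max\{0,A_1(x),A_2(x)\},\qquad M(x)=\min_{\hat x}\Big\{\Phi(\hat x)+\tfrac12\|x-\hat x\|^2\Big\}.$$

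The trap is

$$q(w)+q(\tau)+\frac\mu2\|u\|^2+\frac12(\|u\|-\rho)_+^2+M(x), \tag{2.2}$$

with starting point $(0,0,\rho/2,0)$ and weight $d/(KR)$.

The Moreau envelope $M$ is convex and has a 1-Lipschitz gradient. Moreover $\nabla M(x)=x-\hat x$, where $\hat x$ is the unique point with $x-\hat x\in\partial\Phi(\hat x)$ (see [11]). Hence $f$ is $\mu$-strongly convex and we may take $L=3$.

The number of traps is at most $\sum_d(K/d)(1+\log_2(d/\eta^2))=O(K)$, so $n=O(K)$. All components are nonnegative, the walls have total weight one, and so have the traps. Adding the starting values gives

$$f(x_1)-f^*\le3K. \tag{2.3}$$

We write $u\wedge p=u^{(1)}p^{(2)}-u^{(2)}p^{(1)}$. The gradient of $\frac12(\|u\|-\rho)_+^2$ is denoted by $G(u)$, so that $G(u)=0$ for $\|u\|\le\rho$ and $G(u)=u-\rho u/\|u\|$ otherwise.

**Lemma 2.1** *The function $M$ has the following properties.*

1. *$\|\nabla M\|\le\sqrt6F$ and $\partial M/\partial\tau\le0$ everywhere, and $\nabla M=0$ wherever $\Phi=0$.*
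2. *If $u^{(1)}>0$, then $u\wedge\nabla_uM\le0$.*
3. *If $\tau\ge a+3d$, then $\nabla_uM=\gamma u$ for some $\gamma\in[0,1]$.*
4. *If $A_1(x)\ge\max\{0,A_2(x)\}+6F$, then $\nabla_uM=(0,-F)$.*

**Proof** Let $\hat x=(\hat w,\hat\tau,\hat u)=x-\nabla M(x)$. Then

$$\nabla M(x)=F\theta_1(2,-1,0,-1)+F\theta_2(2,0,\zeta),$$

where $\theta_1,\theta_2\ge0$, $\theta_1+\theta_2\le1$, and $\zeta$ is a subgradient of the norm at $\hat u$. Further, $\theta_i>0$ only if $A_i$ attains the maximum in $\Phi(\hat x)$. Since the zeros of $\Phi$ minimize $M$, property 1 follows.

Because $\hat u\wedge\zeta=0$, we have

$$u\wedge\nabla_uM=\hat u\wedge\nabla_uM=-F\theta_1\hat u^{(1)}.$$

If $\hat u^{(1)}<0$, then $\zeta^{(1)}<0$ and $u^{(1)}=\hat u^{(1)}+F\theta_2\zeta^{(1)}<0$. This proves property 2.

If $\theta_1>0$, then $A_1(\hat x)\ge A_2(\hat x)$, so $\hat\tau-a\le3d-\hat u^{(2)}-\|\hat u\|\le3d$. Consequently $\tau=\hat\tau-F\theta_1<a+3d$. Thus $\tau\ge a+3d$ implies $\theta_1=0$ and $u=\hat u+F\theta_2\zeta$, which gives property 3.

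Finally, put $x'=x-F(2,-1,0,-1)$. Then $A_1(x')=A_1(x)-6F$ and $A_2(x')\le A_2(x)$. Under the hypothesis of property 4, $A_1$ attains the maximum at $x'$. Hence $x-x'\in\partial\Phi(x')$ and $x'=\hat x$. QED

## 3. Complexity Analysis

Only one consequence of the line search is needed. Define

$$D(x,z)=f(x)-f(z)-\nabla f(z)^T(x-z),\qquad E_k=\min\{D(x_{k+1},x_k),\,D(x_k,x_{k+1})\}. \tag{3.1}$$

If (1.3) holds, then convexity gives $g_k^Ts_k\le0$, and

$$D(x_{k+1},x_k)\le-g_k^Ts_k\le[f(x_k)-f(x_{k+1})]/b_1.$$

If $g_{k+1}^Ts_k\le0$, and in particular if the line search is exact, then $D(x_k,x_{k+1})\le f(x_k)-f(x_{k+1})$. Therefore any mixture of such steps satisfies

$$\sum_{k=1}^NE_k\le\Gamma\,[f(x_1)-f^*] \tag{3.2}$$

with $\Gamma=1/b_1$. If all searches are exact we may take $\Gamma=1$.

**Theorem 3.1** *There are absolute constants $C$ and $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, there exist a function $f$ of $O(\kappa)$ variables with $L/\mu\le\kappa$ and a point $x_1$ with the following property. Let $1\le\Gamma\le\sqrt\kappa/\log^8\kappa$. If $x_1,\dots,x_{N+1}$ satisfy (1.4) and (3.2), and if*

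$$f(x_{N+1})-f^*\le\frac1{24}[f(x_1)-f^*], \tag{3.3}$$

*then*

$$N\ge\frac{\kappa^{2/3}}{C\,\Gamma^{1/3}\log^2\kappa}. \tag{3.4}$$

*If in addition $\nu_k=0$ for at least one of any $m$ consecutive indices, then also*

$$N\ge\frac{\kappa^{3/4}}{C\,(\Gamma m)^{1/4}\log^{3/2}\kappa}. \tag{3.5}$$

We use the function of Section 2 with $\kappa/6<K\le\kappa/3$. The proof requires some notation and two lemmas.

Let $\xi_k$ be the iterates of the clock. Since $f(x_k)-f^*\ge q(\xi_k)$, relations (2.3) and (3.3) imply $\xi_{N+1}\ge K/2$. By decreasing $N$ we may assume that $\xi_k<K/2$ for $k\le N$. We may also assume $N<K$, as otherwise there is nothing to prove. Put $\sigma_k=1-\xi_k/K$, $v_k=\xi_{k+1}-\xi_k$ and $v_0=0$. By induction, for $k\le N$,

$$v_k=\nu_kv_{k-1}+h_k\sigma_k\ge0,\qquad \tfrac12<\sigma_k\le1. \tag{3.6}$$

Another induction shows that $v_k=0$ implies $s_k=0$. We delete all such steps, and set $\nu$ to zero in the step that follows a deleted one. This preserves (1.4), (3.2) and the restart hypothesis. Thus we may assume that $\xi_k$ is strictly increasing.

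We divide the steps into *runs*, the first of which begins at $k=1$. For a run beginning at $j$, put

$$t_j=v_j,\qquad t_k=\nu_kt_{k-1}\quad(k>j).$$

The next run begins at the first index $j'>j$ with $v_{j'}>2t_{j'}$. If there is no such index, put $j'=N+1$. Then

$$0<t_k\le v_k\le2t_k\qquad(j\le k<j'). \tag{3.7}$$

For $j<k<j'$ let $c_k=h_k/t_k$. Relation (3.6) gives $v_k/t_k=v_{k-1}/t_{k-1}+c_k\sigma_k$, and hence

$$\sum_{j<k<j'}c_k\le2. \tag{3.8}$$

For any component $\varphi$ with iterates $z_k$, the vectors $p_k=(z_{k+1}-z_k)/t_k$ satisfy

$$p_k=p_{k-1}-c_k\nabla\varphi(z_k)\qquad(j<k<j'). \tag{3.9}$$

The *length* of the run is $\min\{\xi_{j'},K/2\}-\xi_j$. The lengths of all runs add up to $K/2$.

Let $H$ be a power of two with

$$8\le H\le K/(1000\Lambda). \tag{3.10}$$

A *window* is an interval $W=[iH,(i+1)H)\subset[0,K/2)$ with $i$ an integer. It is *covered* if some run has $\xi_j<iH$ and $(i+1)H\le\xi_{j'}$. We say that step $k$ *meets* an interval if $(\xi_k,\xi_{k+1})$ intersects it.

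**Lemma 3.2** *Either $N\ge K/(200\sqrt H)$, or at least $K/(8H)$ windows are covered.*

**Proof** Let run $i$ begin at $j_i$ and have length $H_i$. If $H_i\ge4H$, the run covers at least $H_i/H-2\ge H_i/(2H)$ windows. The second alternative therefore holds unless the runs with $H_i<4H$ have total length at least $K/4$, which we now assume.

Define polynomials by $P_0=P_1=1$ and

$$P_{k+1}(\lambda)-P_k(\lambda)=\nu_k[P_k(\lambda)-P_{k-1}(\lambda)]-h_k\lambda P_k(\lambda).$$

Put $z=1/(2H)$ and $y_k=P_k(-z)$. The sequence $y_k$ is nondecreasing, and $y_1=1$. With $\pi_{kl}=\nu_{l+1}\cdots\nu_k$ and $\pi_{kk}=1$, we have

$$v_k=\sum_{l\le k}\pi_{kl}h_l\sigma_l,\qquad y_{k+1}-y_k\ge z\sum_{l\le k}\pi_{kl}h_l\sigma_ly_l. \tag{3.11}$$

Let $Y_0=1$ and $Y_i=y_{j_i}$, where the index following the last run is $N+1$. Suppose that $k$ lies in run $i\ge2$. The terms with $l\le j_{i-1}$ contribute $\pi_{k,j_{i-1}}v_{j_{i-1}}$ to $v_k$. This is at most $v_k/2$ for $k=j_i$ by the definition of a run, and hence for all later $k$ by (3.6). It follows that

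$$y_{k+1}-y_k\ge zv_kY_{i-1}/2,$$

and the same inequality is immediate in the first run. Summation over run $i$ gives $Y_{i+1}\ge Y_{i-1}(1+zH_i/2)$. We multiply these inequalities and use $\log(1+x)\ge x/2$ on $[0,1]$, obtaining

$$2\log y_{N+1}\ge\sum_i\log\Big(1+\frac{H_i}{4H}\Big)\ge\frac{K}{32H}. \tag{3.12}$$

The iterates of the $i$-th quadratic are $P_k(\lambda_i)$. By (2.3) and (3.2),

$$\frac\mu2\sum_{k=1}^N[P_{k+1}(\lambda_i)-P_k(\lambda_i)]^2\le3\Gamma K.$$

Since $N<K$ and $\Gamma\le K$, the Cauchy-Schwarz inequality gives $|P_{N+1}(\lambda_i)|\le4K^2$.

The $\lambda_i$ are the $K$ Chebyshev nodes of $[\mu,1]$, and $P_{N+1}$ has degree at most $N<K$. By discrete orthogonality, its Chebyshev coefficients on this interval have modulus at most $8K^2$. The affine map of $[\mu,1]$ onto $[-1,1]$ sends $-z$ to a point of modulus at most $1+2/H$. As the Chebyshev polynomials satisfy $T_l(1+x)\le\exp(l\sqrt{2x})$ for $x\ge0$, we find

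$$y_{N+1}\le8K^3\exp(2N/\sqrt H).$$

Together with (3.12) this gives $K/(64H)\le2N/\sqrt H+3\Lambda$. The first alternative follows from (3.10). QED

For a wall with iterates $z_k$, or a trap with $u$-iterates $u_k$, we define the *variation* to be, respectively,

$$\sum_{k=1}^N[(z_{k+1}-a)_+-(z_k-a)_+]^2\qquad\text{or}\qquad\sum_{k=1}^N\|G(u_{k+1})-G(u_k)\|^2.$$

Let $V(W)$ be the weighted sum of the variations of all walls and traps with $a\in W$.

The quantity $D$ is additive over the convex summands of $f$. For a summand with 1-Lipschitz gradient, it is at least half the squared change of the gradient, in either order of its arguments [13, Theorem 2.1.5]. Consequently

$$\sum_WV(W)\le2\sum_{k=1}^NE_k\le6\Gamma K. \tag{3.13}$$

**Lemma 3.3** *If $W$ is a covered window that is met by $n_W$ steps, then*

$$V(W)\ge\frac{H^3}{CK\Lambda^6n_W}. \tag{3.14}$$

**Proof** We work in the run that covers $W$. For an interval $I$, let its *mass* $c(I)$ be the sum of the $c_k$ with $j<k<j'$ and $\xi_k\in I$. Call a half-open dyadic interval *light* if $|I|\,c(I)\le16$, and *heavy* otherwise.

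By (3.8), every dyadic interval of length 8 is light. Hence the maximal light dyadic subintervals of $W$ form a partition of $W$, and they have at most $\Lambda$ different lengths. We can therefore choose a length $\ell\ge8$ such that the members $I_1,\dots,I_B$ of that length, listed from left to right, satisfy

$$B\ell\ge H/\Lambda. \tag{3.15}$$

*Step 1. The case $B\le40\Lambda$.* Let $a$ be an integer in the left half of some $I_i$, and put $r=\ell/64$. Let $z_k$ be the iterates of the corresponding wall, and put $e_k=z_k-\xi_k$. Then $e_k=0$ up to and including the first index with $\xi_k>a$. We claim that

$$|e_k|\le(\xi_k-a)/2 \tag{3.16}$$

from that index up to and including the first index with $\xi_k\ge a+r$.

As long as (3.16) holds and $a<\xi_k<a+r$, the gradients of the wall and the clock differ by $|\mu e_k+(z_k-a)_+|\le2r$. Therefore (3.9) gives

$$|e_{k+1}-e_k|\le2r\,c(I_i)\,t_k\le v_k/2,$$

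which proves the claim by induction.

Thus $(z_k-a)_+$ passes from $0$ to at least $r/2$ within at most $n_W$ steps, and the variation is at least $r^2/(4n_W)$. There are $B\ell/2$ such values of $a$. Since $\ell\ge H/(40\Lambda^2)$, we obtain

$$V(W)\ge\frac{B\ell^3}{CKn_W}\ge\frac{H^3}{CK\Lambda^5n_W}.$$

In the remaining steps we assume $B>40\Lambda$. Each $I_i$ then has a heavy dyadic parent $\hat I_i\subset W$, so that

$$c(I_i)\le16/\ell,\qquad c(\hat I_i)>8/\ell. \tag{3.17}$$

*Step 2. Choice of blocks and traps.* Extend $\hat I_i$ by a length $\ell$ on each side, and call the result a *block*. By taking every fifth index $i$ with $B/2<i\le B-2$, we obtain at least $B/12$ disjoint blocks in $W$.

Put $d=\eta\ell$, and call the dyadic intervals of length $d$ *cells*. Let $B/8\le i\le B/4$. By (3.17), $\hat I_i$ contains a cell of mass greater than $4\eta^2/d$. Starting there, move to an adjacent cell as long as one of them has more than twice the current mass. By (3.8) there are at most $\log_2(\ell/(2\eta))\le2\Lambda$ moves. We arrive at a cell $S$ such that

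$$4\eta^2/d\le c(S)\le2,$$

and such that $S$ and its two neighbours have total mass at most $5c(S)$.

These three cells lie within distance $(2\Lambda+2)\ell$ of $I_i$. As $B>40\Lambda$, they lie in $W$ and to the left of all the selected blocks. A given cell arises from at most $C\Lambda$ indices $i$, so we obtain at least $B/(C\Lambda)$ distinct cells $S$.

Fix one of them and write $S=[a+d,a+2d)$. Put $\epsilon=\eta^2/2$, and choose a power of two $F$ such that

$$\epsilon/2<F\,c(S)\le\epsilon. \tag{3.18}$$

Then $\eta^2/8\le F\le d/8$, so the trap with parameters $(d,F,a)$ occurs in $f$. Its radius is $\rho=400\epsilon d$. We estimate its variation.

*Step 3. Creation of angular momentum.* Let $z_k=(w_k,\tau_k,u_k)$ be the iterates of this trap. Without the last two terms of (2.2), they would be

$$\bar z_k=(\xi_k,\xi_k,\sigma_k\rho/2,0).$$

Put $e_k=z_k-\bar z_k$. If $\xi_k\le a$, then $\Phi(\bar z_k)=0$. Hence $e_k=0$ up to and including the first index with $\xi_k>a$. After that, as long as $\xi_k\in W$, (3.9) gives

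$$\frac{e_{k+1}-e_k}{t_k}=-\sum_{l\le k,\ \xi_l>a}c_l\big[\mu e_l+\nabla M(z_l)+(0,0,G(u_l))\big]. \tag{3.19}$$

We claim that

$$\|e_k\|\le45\epsilon d\le\rho/8\qquad\text{whenever }a<\xi_k<a+3d. \tag{3.20}$$

If this holds up to index $k$, then $G(u_l)=0$ in (3.19). By Lemma 2.1, (3.8) and (3.18), the right hand side of (3.19) has norm at most

$$90\epsilon d/K+5\sqrt6\,\epsilon\le15\epsilon.$$

Summing and using $t_l\le v_l$ gives $\|e_{k+1}\|\le15\epsilon(\xi_{k+1}-a)$, which proves (3.20).

From now on put $p_k=(u_{k+1}-u_k)/t_k$ and $J_k=u_k\wedge p_k$. Since $u_k\wedge p_{k-1}=J_{k-1}$, and $G(u)$ is parallel to $u$, we have

$$J_k=J_{k-1}-c_k\,u_k\wedge\nabla_uM(z_k). \tag{3.21}$$

While $\xi_k\le a$ we have $J_k=0$. When $a<\xi_k<a+3d$, (3.20) gives $u_k^{(1)}\ge\rho/8$. Hence $J_k\ge J_{k-1}$ by property 2 of Lemma 2.1.

When $\xi_k\in S$, (3.20) also gives

$$A_1(z_k)\ge d-\rho\ge6F,\qquad A_1(z_k)-A_2(z_k)\ge d-\rho\ge6F.$$

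By property 4, the increment in (3.21) is then $c_kFu_k^{(1)}\ge c_kF\rho/8$. At the last index with $\xi_k<a+3d$ we therefore have

$$J_k\ge F\,c(S)\rho/8\ge\eta^2\rho/32. \tag{3.22}$$

*Step 4. Conservation of angular momentum.* We show that $\tau_k\ge\xi_k$ whenever $\xi_k\in W$. Put

$$\Pi_k=-\sum_{l\le k,\ \xi_l>a}c_l\,\frac{\partial M}{\partial\tau}(z_l).$$

This sequence is nonnegative and nondecreasing by Lemma 2.1. The $\tau$-component of (3.19) is

$$\delta_k=\Pi_k-\mu\sum_{l\le k,\ \xi_l>a}c_l(\tau_l-\xi_l).$$

Suppose that $0\le\delta_l\le\Pi_l$ for all earlier indices. Then $0\le\tau_l-\xi_l\le H\Pi_k$ for $l\le k$. By (3.8) and $2\mu H\le1$, it follows that $0\le\delta_k\le\Pi_k$. This completes the induction.

Property 3 of Lemma 2.1 now applies at every index with $\xi_k\in W$ and $\xi_k\ge a+3d$. For these indices

$$p_k=p_{k-1}-c_k[\gamma_ku_k+G(u_k)],\qquad0\le\gamma_k\le2. \tag{3.23}$$

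In particular $J_k$ is constant, so (3.22) holds for every step that meets a selected block.

*Step 5. The cost of a block.* We claim that for each selected block $Q$,

$$\sum_{k\text{ meets }Q}\|G(u_{k+1})-G(u_k)\|\ge\rho. \tag{3.24}$$

Suppose not. Let $u(\xi)$ be the piecewise linear function with $u(\xi_k)=u_k$. By (3.7), its derivative on step $k$ is $p_k$ multiplied by a number in $[\frac12,1]$. We consider the points $u_k$ at both ends of the steps that meet $Q$, and distinguish two cases.

First assume that all these points have norm at most $3\rho$. Let $I_i$ be the light interval from which $Q$ was formed, and let $k$ be the first step that meets $I_i$. By (3.22), $\|p_k\|\ge\eta^2/96$. By (3.17) and (3.23), every step $l$ that meets $I_i$ satisfies

$$\|p_l-p_k\|\le9\rho\cdot\frac{16}{\ell}=28800\,\eta^3\le\frac{\eta^2}{192}.$$

Hence, over $I_i$, the point $u(\xi)$ moves in the direction of $p_k$ by at least

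$$\eta^2\ell/384>1200\,\eta^3\ell=6\rho.$$

This is impossible within a disc of radius $3\rho$.

Next assume that one of the points has norm greater than $3\rho$, and let $e$ be the unit vector in its direction. At that point $e^TG>2\rho$. Since (3.24) fails, all the points satisfy $e^TG(u_k)>\rho$, and therefore $e^Tu_k>0$.

Now $u=G(u)+\rho\,G(u)/\|G(u)\|$ at these points, and the map $G\mapsto\rho G/\|G\|$ is nonexpansive on $\|G\|\ge\rho$. So the curve $u(\xi)$, $\xi\in Q$, has length less than $2\rho$.

On the other hand, (3.23) shows that $e^Tp_k$ is nonincreasing over the steps that meet $Q$. By (3.17), it decreases by more than $8\rho/\ell$ across $\hat I_i$. Thus either $e^Tp_k\ge4\rho/\ell$ on the whole part of $Q$ to the left of $\hat I_i$, or $e^Tp_k\le-4\rho/\ell$ on the whole part to its right. Each part has length $\ell$, so the curve has length at least $2\rho$. This contradiction proves (3.24).

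*Step 6. Summation.* Every block contains some $\xi_k$ in its interior, because $\hat I_i$ has positive mass. Hence a step meets at most two of the disjoint blocks. By (3.24), the Cauchy-Schwarz inequality and (3.15), the variation of our trap is at least

$$\frac1{n_W}\Big(\frac{\rho B}{24}\Big)^2\ge\frac{H^2}{C\Lambda^2n_W}.$$

Distinct cells $S$ give distinct traps, and their total weight is at least

$$\frac{B}{C\Lambda}\cdot\frac d{KR}\ge\frac H{CK\Lambda^4}.$$

The product of these two bounds is (3.14). QED

**Proof of Theorem 3.1** Let $H$ satisfy (3.10), and suppose that the second alternative of Lemma 3.2 holds. Then (3.13) and Lemma 3.3 give

$$\frac{H^3}{K\Lambda^6}\sum_{W\text{ covered}}\frac1{n_W}\le C\,\Gamma K. \tag{3.25}$$

Each window boundary lies inside at most one step, so $\sum_Wn_W\le N+K/H$. There are at least $K/(8H)$ covered windows. Applying the Cauchy-Schwarz inequality to (3.25), we obtain

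$$N+\frac KH\ge\frac H{C\,\Gamma\Lambda^6}. \tag{3.26}$$

Choose $H$ to be the least power of two with $H\ge C_1(\Gamma\Lambda^6K)^{2/3}$, where $C_1$ is a large absolute constant. The restriction on $\Gamma$ gives $H=O(K/\Lambda^{4/3})$, so (3.10) holds for large $K$.

If $C_1$ is large enough, the right hand side of (3.26) is at least $2K/\sqrt H$. Both alternatives of Lemma 3.2 therefore give $N\ge K/(200\sqrt H)$, which is (3.4).

Under the restart hypothesis a run has at most $m$ steps. Hence $n_W\le m$ for every covered window, and (3.25) implies $H^2\le C\,\Gamma m\Lambda^6K$. Let $H$ now be the least power of two with $H\ge C_2(\Gamma m\Lambda^6K)^{1/2}$, where $C_2$ is large enough to contradict this inequality.

If this $H$ exceeds the previous choice, then (3.5) follows from (3.4). Otherwise (3.10) holds and the second alternative of Lemma 3.2 is impossible. The first alternative then gives (3.5). QED

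**Corollary 3.4** *Fix $b_1\in(0,1)$. For every sufficiently large $N$ there exist a convex function $f$ with $L$-Lipschitz gradient and a point $x_1\ne x^*$ such that every sequence (1.4), each of whose steps is exact or satisfies (1.3), has*

$$f(x_{N+1})-f^*\ge\frac{L\|x_1-x^*\|^2}{C(b_1)\,N^{3/2}\log^3N},$$

*where $C(b_1)$ depends only on $b_1$.*

**Proof** Take $\Gamma=1/b_1$ and $\kappa=C'N^{3/2}\log^3N$, where $C'=C'(b_1)$ is so large that (3.4) fails. Then (3.3) fails as well. It remains to use

$$f(x_1)-f^*\ge\frac\mu2\|x_1-x^*\|^2\ge\frac L{2\kappa}\|x_1-x^*\|^2.$$

QED

## 4. Discussion

Theorem 3.1 applies to every admissible sequence. It therefore covers randomized rules, rules that use the exact curvature in the model of [14], and rules that make any number of additional function evaluations, provided that (1.4) and (3.2) hold. With $m=1$ it shows that gradient descent needs $\Omega(\kappa^{3/4}/\log^{3/2}\kappa)$ iterations on our function, however its Armijo steps are selected.

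Condition (3.2) is not by itself an obstacle to acceleration. With one more previous step in the subspace, as in Section 4 of [14], nonnegative coefficients and $\Gamma=1$ are compatible with the order $\sqrt\kappa$. To see this, consider Nesterov's method [13] with the Lipschitz estimate $2L$:

$$z_{j+1}=y_j-\frac{\nabla f(y_j)}{2L},\qquad y_{j+1}=z_{j+1}+\theta(z_{j+1}-z_j),\qquad\theta=\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1},$$

where $z_1=y_1=x_1$. Regard $y_1,z_2,y_2,z_3,\dots$ as a single sequence. Each of its steps is either a negative multiple of the current gradient, or $\theta$ times the sum of the two preceding steps (with $s_0=0$).

The inequality $f(z_{j+1})\le f(y_j)-3\|\nabla f(y_j)\|^2/(8L)$ and an expansion of the square give

$$f(z_{j+1})+L\|z_{j+1}-z_j\|^2+D(z_j,y_j)+\frac{\|\nabla f(y_j)\|^2}{8L}\le f(z_j)+L\|y_j-z_j\|^2.$$

We also have $D(z_{j+1},y_j)\le\|\nabla f(y_j)\|^2/(8L)$ and $\|y_{j+1}-z_{j+1}\|\le\|z_{j+1}-z_j\|$. Summation therefore gives (3.2) with $\Gamma=1$. Thus, under (3.2) and with nonnegative coefficients, the optimal order is attainable in $Span(g_k,s_{k-1},s_{k-2})$ but not in $Span(g_k,s_{k-1})$.

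The result falls short of a complete answer to the question of Section 1 in the following respects.

- The sign condition is needed in our proof, because it makes the clock monotone. The theorem says nothing about sequences with negative coefficients, which the untruncated Polak-Ribière-Polyak formula and the formula of [14] can produce.
- The test function has a Lipschitz gradient but is not twice continuously differentiable, and its dimension grows with $\kappa$.
- The bound concerns reduction of the error by a fixed factor, and not the asymptotic rate near the solution.
- We do not prove that the exponent $2/3$ is best possible.
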